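# Decomposing Scalarset Mealy Machines into Pipelines Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mapper of the original Tomte learning tool remembers only the first and the last value of each input parameter. Machines with this restriction become more expressive when they are connected in series, since one machine can then decide what the next one remembers. We ask which deterministic machines with equality tests on data are equivalent to such a pipeline. We prove that this is undecidable, already for machines with two variables. For every fixed k, it remains undecidable if each stage is granted k unrestricted variables. No value of k suffices for all machines, so register automata have no Krohn–Rhodes theorem with finitely many primes that store data. For restricted stages, the problem is decidable for pipelines of length two and undecidable for every fixed length of at least four.

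## 1 Introduction

A tool that learns a model of a software component has to know which data values the component may still remember. Aarts, Heidarian, Kuppens, Olsen and Vaandrager [2] solve this problem with a fixed rule: the mapper of their tool Tomte keeps the first and the last occurrence of every input parameter. Accordingly, they learn *restricted* scalarset Mealy machines, which store nothing else. Other algorithms, including later versions of Tomte, handle more general register automata by experimenting with the component to discover what it stores [1, 10].

There is another way to get beyond the restriction. A mapper is itself a machine with inputs and outputs, so mappers can be stacked. If one restricted machine relabels the events that it passes to a second, then "the last occurrence" in the second machine can mean "the last occurrence that passed a test in the first". How much can be built from the one storage rule in this way?

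For finite alphabets, questions of this kind are answered by the theorem of Krohn and Rhodes [11], which decomposes every Mealy machine into permutation machines and flip-flops. The closest work for data is that of Bojańczyk and Stefański [6, 14]. They prove that *single-use* Mealy machines, in which reading a register erases it, are the compositions of finite Mealy machines, letter-to-letter maps and one prime that carries a value to a later position [6, Theorem 9]. All these primes are restricted machines. They cannot compare a stored value with unboundedly many inputs, but a restricted machine can. This suggests that the machines of [2] might be the missing primes for register automata without the single-use restriction.

In this article, we show that they are not, that no finite set of further primes helps, and that one cannot even decide which machines they generate. Call a series composition a *k-pipeline* if each stage has at most k variables besides those that record first and last occurrences. For every k we give a machine with k+1 variables that is not equivalent to a k-pipeline (Theorem 1). Our main result is that equivalence to a k-pipeline is undecidable for machines with k+2 variables (Theorem 2). The reduction produces machines that either split into five restricted stages or are not k-pipelines of any length. For k = 0, we also prove undecidability at length four (Theorem 3) and decidability at length two (Theorem 4).

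Undecidability results of a similar flavor are known for nondeterministic models, such as determinizability of register automata [7] and primality of counter nets [3]. Those models have an undecidable inclusion problem. Our machines are deterministic and their equivalence is decidable, so the difficulty must come from elsewhere. It comes from the many copies of a machine that a pipeline has to reckon with when it does not know a stored value. Copies that read a common word have been studied in population control [8] and in the synchronization of register automata [13]. Our stage-by-stage lower bound is in the spirit of round elimination for pointer chasing [12].

All results concern deterministic machines that only test data for equality. We leave open the case of pipelines of length three and the case of machines with one variable.

## 2 Scalarset Mealy Machines

We recall the model of [2], with all parameters ranging over ℕ. An *event* ε(d₁,…,dₙ) consists of a *primitive* ε and parameter values dᵢ. A *scalarset Mealy machine (SMM)* has finitely many input primitives, output primitives, constants, locations and variables. Variables are initially undefined.

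A transition reads an input event and tests a guard, which is a Boolean combination of equalities between variables, parameters and constants. It assigns to each variable a variable, parameter or constant. It then emits an output event, whose parameters are constants or updated values of variables. All SMMs in this article are deterministic and input enabled, and never output an undefined value. Thus an SMM computes a length-preserving function, and two SMMs are *equivalent* if they compute the same function.

A *state* consists of a location and a valuation, and it *stores* the values of its variables. We will often use *symmetry*. Let π be a permutation of ℕ that fixes the constants. If input u leads from q to q′ with output s, then πu leads from πq to πq′ with output πs.

**Definition 1 (Restricted SMMs).** A variable is a *recorder* if there is an input parameter p such that the variable always holds the first occurrence of p, or always holds the last occurrence of p. It is undefined until p occurs. An SMM is *k-restricted* if at most k of its variables are not recorders. It is *restricted* if it is 0-restricted.

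Recorders are exactly the variables of the mapper in [2]. The restricted machines of that article may also have variables that hold only constants, but these can be absorbed into the locations.

*Example 1.* Consider a simplified version of the login procedure of [2]. The first input Register(i,p) fixes a login name and a password, and Login(i,p) returns OK if both match. This machine is restricted. We may let the user choose a new password in two ways:

- Reset(i,p) sets the password to p if i is the login name.
- Change(p,p′) sets the password to p′ if p is the current password.

In both extensions the password variable is no longer a recorder.

## 3 Pipelines

**Definition 2 (Pipeline).** A *k-pipeline* of *length* n is a sequence P₁,…,Pₙ of k-restricted SMMs, called *stages*, in which the outputs of each stage are the inputs of the next. It computes the composition of their functions. Its *size* is its total number of variables. A *pipeline* is a 0-pipeline.

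### 3.1 Annotations and Cells

A restricted stage can pass on its input, by recording the last occurrence of every parameter. In particular, a pipeline can always be made longer. A stage can also *annotate* an event with finite information, by refining the primitive, and append recorded values as additional parameters.

An annotation may be an *instruction* to store certain parameters of the event in one of finitely many *cells*. A restricted stage can maintain cells according to the instructions that it receives. Indeed, the content of a cell comes from the latest event that wrote to it. Since the instruction is part of the primitive, this is the last event with that primitive. Hence the content is held in recorders, and the location can remember which ones.

The stage can test its cells both before and after the current event, and it can output their contents after the event. The decision to write a cell, however, is always taken by an earlier stage.

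*Example 2.* The login procedure with Reset is equivalent to a pipeline of length two. The first stage records the login name. It instructs the second stage to store p at the first Register(i,p), and at each later Reset(i,p) with the right name. It also annotates each Login with the result of comparing the names. The second stage compares the passwords.

### 3.2 Selecting Events

Sometimes it becomes clear only in retrospect which event should have been stored. The next lemma deals with this by the familiar device of keeping one run for each state of a finite automaton. Suppose that a stage computes for each event a *label* from a finite alphabet. A *marking* of a label sequence singles out one of its events.

**Lemma 1.** *Let L be a regular language of marked label sequences, such that no sequence has two markings in L. Then the stage can have each event written to one of finitely many cells of the next stage, with the following property. Whenever the labels read so far have a marking in L, the stage knows to which cell the marked event was written. That cell has not been overwritten, and the next event will not overwrite it either.*

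*Proof.* Take a deterministic finite automaton for L. The stage keeps in its location the state reached on the unmarked sequence, and the set Z of states reached on its markings. For each z ∈ Z it retains one marking that leads to z, represented by the cell that holds the marked event.

A new event is written to a cell that is not in use. The stage then advances all retained markings, adds the marking of the new event, and keeps one marking for each state reached. It needs one more cell than the automaton has states.

A marking in L leads to an accepting state z ∈ Z. The marking retained for z is then also in L, so the two are equal. ∎

## 4 Hiding Values from a Pipeline

We now give a criterion that rules out k-pipelines. A *key* is a tuple of k+1 values, called its *entries*.

**Definition 3 (Evasive machine).** An SMM is *(k,m)-evasive* if it has a reachable state $q_K$ for every key K, such that $\pi q_K=q_{\pi K}$ for all permutations π that fix its constants, and:

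- **(E1)** In $q_K$, the input Check(d) returns OK if d is the first entry of K, and NOK otherwise.
- **(E2)** Let d₀,…,dₘ be values and K₀,…,Kₘ keys, such that all these values and entries are distinct and none is a constant. Then there is an input sequence u that leads from $q_K$ to $q_{K_j}$, for every j and every key K that contains dⱼ and no other dᵢ.

**Lemma 2.** *A (k,m)-evasive SMM S is not equivalent to any k-pipeline of size at most m.*

*Proof.* Suppose that P₁,…,Pₙ is such a k-pipeline. Divide its state into 2n *layers*. Layer 2i−1 consists of the recorders of Pᵢ, and layer 2i of the location and the other variables of Pᵢ. Call a key *proper* if its entries are distinct and none is a constant of S or of a stage. We prove by induction on r ≤ 2n:

> Some input sequence w leads S to a state $q_K$, where K is proper and no entry of K is stored in the first r layers after w.

For r = 0 this is clear. Suppose that w and K work for r−1. Choose d₀,…,dₘ and K₀,…,Kₘ as in (E2), avoiding all constants, the entries of K, and all values that the pipeline stores after w. Let u be given by (E2). After wu the pipeline stores at most m values, so there is a j such that it stores no entry of Kⱼ.

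Choose an entry x of K. If r is even, choose it so that it is not stored in layer r after w. This is possible because that layer has at most k variables. Let π exchange x and dⱼ, and note that π fixes the entries of Kⱼ. By (E2), u leads from $q_{\pi K}$ to $q_{K_j}$. By symmetry, πu leads from $q_K$ to $q_{K_j}$.

We show that w·πu and Kⱼ work for r, by comparing the runs of the pipeline on wu and on w·πu.

If r = 2i, then π fixes the states of P₁,…,Pᵢ after w. Their states after w·πu are therefore the images under π of their states after wu. So they store no entry of Kⱼ.

If r = 2i−1, the same argument applies to P₁,…,Pᵢ₋₁. Moreover, the input that Pᵢ receives during πu is the image under π of its input during u, and in particular has the same primitives. So after w·πu, each recorder of Pᵢ holds either its value after w or the image under π of its value after wu. Neither is an entry of Kⱼ. This completes the induction.

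Now take w and K for r = 2n. Let x be the first entry of K, and let x′ ≠ x be neither stored nor a constant. Exchanging x and x′ fixes the state of the pipeline after w. By symmetry, it answers Check(x) and Check(x′) with the same primitive. This contradicts (E1). ∎

*Example 3.* Let $M_k$ be the following machine, whose k+1 variables hold a key. The first Init(K) sets the key. After that, Change(d,K′) replaces the key by K′ if d is one of its entries, and Check(d) tests whether d is its first entry. The sequence

Change(d₀,K₀) ⋯ Change(dₘ,Kₘ)

shows that $M_k$ is (k,m)-evasive for every m. For k = 0 the same sequence applies to the login procedure with Change, if we fix a constant login name and use Login in place of Check. So, unlike Reset, Change cannot be implemented by any pipeline.

Lemma 2 and Example 3 give our first theorem.

**Theorem 1.** *For every k ≥ 0, the SMM $M_k$ has k+1 variables and is not equivalent to any k-pipeline.*

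Decomposition theorems usually also allow the *parallel composition* f × g, which runs two machines side by side on pairs of events. For a set B of SMMs, let ⟨B⟩ be the class of functions obtained from B and all restricted SMMs by sequential and parallel composition. It contains the functions of all finite Mealy machines.

**Corollary 1.** *If B is finite, then there is a k such that every function in ⟨B⟩ is computed by a k-pipeline. Hence ⟨B⟩ does not contain the functions of all SMMs.*

*Proof.* Let k bound the number of variables of the machines in B. If f is computed by a k-restricted machine, then so are f × id and id × f. Indeed, the first or last occurrence of a parameter of f is held by a recorder for one of the paired primitives, and the location can remember which one. Since f × g = (f × id) ∘ (id × g), and pairing with id distributes over sequential composition, the functions of k-pipelines are closed under both operations. Now apply Theorem 1. ∎

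## 5 The Tiling Machine

A *tile set* is a finite set T with a horizontal and a vertical compatibility relation. It *tiles* a square if the fields of the square can be filled with tiles so that all neighbors are compatible. By Berger's theorem [5], it is undecidable whether a given tile set tiles squares of every size.

From T and k we construct an SMM $S_{T,k}$. It resembles $M_k$, but has to survive a test after each change of key. The test consists of snapshots of a stack, with a tile attached to each stack entry. Imagine many copies of the machine, with different keys, reading the same test. A copy that is on the stack checks its own tiles, and checks that it sits directly on its parent. One copy is easily deceived. Many copies can all survive only if a large number of them at some point sit on top of each other, and together these copies check a large square.

### 5.1 Definition of the Machine

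The machine $S=S_{T,k}$ has one constant, 0. Its inputs are Init(K), Change(d,K), Check(d), Push(K,e), Pop, End, and $\mathsf{Tile}_\tau(a)$ for τ ∈ T. Here K stands for k+1 parameters.

A *line* consists of a *header*, which is Push(K,e) or Pop, followed by

$$\mathsf{Tile}_{\tau_1}(a_1)\cdots\mathsf{Tile}_{\tau_w}(a_w)\ \mathsf{End},$$

where consecutive tiles are horizontally compatible. We call w the *width* of the line, and require w ≥ 1 for Push lines. The *names* of the line are a₀ = 0 and $a_1,\dots,a_w$. The *position* of a value in the line is the least j for which aⱼ equals that value, if there is one.

A *round* is a sequence of Change events followed by a sequence of lines, of which the last, and only the last, has width 0. An input sequence is *well formed* if, ignoring Check events, it is a prefix of an Init event followed by rounds. This is a regular condition on the primitives.

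The machine has k+2 variables: a *key* $(x_0,\dots,x_k)$ and a *parent* y. Init(K) sets the key to K and y to 0. In each round, the first Change(d,K′) for which d is an entry of the key replaces the key by K′. Other Change events have no effect.

The machine *stops*, by entering a sink location, if its input is not well formed or if one of the requirements below fails. Check(d) leaves the state unchanged. It returns OK if S has been initialized, has not stopped, and d = x₀. Every other output is NOK.

A header Push(K,e) *addresses* S if K equals the key. The machine is in one of three modes, and starts each round in mode *free*. It processes a line of width w as follows.

- **(R1) Free.** The line must be a Push line. If its header Push(K,e) addresses S, then S sets y := e, requires that y has position w−1 and that $a_w=x_0$, and becomes *active*.
- **(R2) Active.** The header must not address S. The parent must have a position j < w, with $a_{j+1}=x_0$. The tile $\tau_{j+1}$ must be vertically compatible with the tile that followed the parent's position in the preceding line. If w = j+1, the line must be a Pop line, and S becomes *waiting*.
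- **(R3) Waiting.** The header must not address S. The parent must have a position j. If w = j, the line must be a Pop line, and S becomes free.

These rules can be checked in one scan of the line, with one tile kept in the location. If S survives the last line of a round, then it was waiting with y = 0, and it is now free. Its state is then the same as after Init(K), where K is its key. We call this state $q_K$.

### 5.2 When a Tiling Exists

**Lemma 3.** *If T tiles the square of side $2^{m+2}$, then $S_{T,k}$ is (k,m)-evasive.*

*Proof.* Only (E2) needs an argument. Let zⱼ be the first entry of Kⱼ. To an increasing sequence σ of indices from {0,…,m} we associate the names 0 and zⱼ, for j in σ, in that order.

Let pop(σ) be the Pop line with the names of σ. For j larger than all entries of σ, let push(σj) be the line with the names of σj and the header Push(Kⱼ,e), where e is the last name of σ. Define

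$$\mathrm{body}(\sigma)=\Big(\prod_{\max\sigma<j\le m}\mathrm{push}(\sigma j)\,\mathrm{body}(\sigma j)\Big)\,\mathrm{pop}(\sigma),$$

with factors in increasing order of j, and with max ϵ = −1 for the empty sequence ϵ. Then body(ϵ) has $2^{m+2}-1$ lines, of width at most m+1. We take the tiles of its r-th line from the beginning of the r-th row of the tiled square. Let

u = Change(d₀,K₀) ⋯ Change(dₘ,Kₘ) body(ϵ).

This is a round. If the initial key contains dⱼ and no other dᵢ, then the key is Kⱼ after the Change events. We claim that whenever max σ < j and S enters body(σ) free, it leaves body(σ) free without stopping. The case σ = ϵ proves the lemma.

We use downward induction on max σ. In a factor with index l < j, the line push(σl) does not address S, and the induction hypothesis applies to body(σl). The line push(σj) makes S active, with the parent at position |σ|. No later header in body(σ) addresses S.

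The names of every line of body(σj) begin with those of σj, and the tiles come from consecutive rows of the square. Only the last of these lines, pop(σj), has width |σ|+1, and it makes S waiting. In the remaining factors, the names of every line properly extend those of σ, so S keeps waiting. Finally, pop(σ) frees it. ∎

### 5.3 When No Tiling Exists

Suppose that T does not tile the square of side h. We show that a machine that survives a round has then revealed its key in one of a few headers, and that a pipeline can find these headers without knowing the key.

**Definition 4 (Frames).** Let $\ell_1,\dots,\ell_N$ be the lines of a round. For i ≥ 1, an *i-frame* is a pair (s,t) with s < t such that:

- $\ell_s$ is a Push line and $\ell_t$ is a Pop line, both of width i;
- all lines between them have width greater than i;
- any two consecutive lines among $\ell_s,\dots,\ell_t$ have the same name $a_i$ and vertically compatible tiles $\tau_i$.

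Let (s₀,t₀) = (0,N). If (sᵢ,tᵢ) is defined, let (sᵢ₊₁,tᵢ₊₁) be the earliest (i+1)-frame that lies strictly between sᵢ and tᵢ, if there is one.

Distinct i-frames are disjoint intervals. Since the selected frames are nested, all lines from sᵢ to tᵢ have the same names a₀,…,aᵢ. Therefore:

**(F)** A value that has a position j ≤ i in one of the lines from sᵢ to tᵢ has position j in all of them. The lines strictly between sᵢ and tᵢ have width greater than i.

**Lemma 4.** *If S completes a round without stopping, then its key at the end of the round is the key in the header of $\ell_{s_i}$, for some i with 1 ≤ i < 2h.*

*Proof.* First, $s_{2h}$ is undefined. Otherwise $s_h+h\le s_{2h}<t_h$, so the h lines starting with $\ell_{s_h}$ lie in each of the first h selected frames. Their first h tiles would then tile the square of side h.

A *stay* is a pair (p,t) such that $\ell_p$ makes S active and $\ell_t$ is the next line that frees it. The parent is constant during a stay, and the header of $\ell_p$ carries the key. Consider the statement

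> Aᵢ: the pair (sᵢ,tᵢ) is defined, and S has a stay (p,tᵢ) with p > sᵢ.

A₀ holds because the last line of the round frees S, and $A_{2h}$ is false. Assume Aᵢ. We show that sᵢ₊₁ is defined, and that either p = sᵢ₊₁ or Aᵢ₊₁ holds. This proves the lemma.

Line $\ell_{t_i}$ has width i and frees S, so the parent has position i in it. By (F), the parent has position i throughout the stay. By (R1), $\ell_p$ has width i+1. By (R2), S remains active up to the next line $\ell_t$ of width i+1. We have t < tᵢ, since S is waiting when $\ell_{t_i}$ begins.

The requirements of (R1) and (R2) now show that (p,t) is an (i+1)-frame. Hence sᵢ₊₁ is defined, and sᵢ₊₁ ≤ p. Suppose that sᵢ₊₁ < p. Then tᵢ₊₁ < p, because distinct (i+1)-frames are disjoint.

Since $\ell_{t_{i+1}}$ is a Pop line, S is not free when it begins. So S has an earlier stay (p′,t′) with

p′ < tᵢ₊₁ ≤ t′ < p.

The parent of this stay has some position j ≤ i+1 in $\ell_{t_{i+1}}$. If j ≤ i, then by (F) it also has position j in $\ell_{t'}$. That line frees S and thus has width j ≤ i, which contradicts (F) because sᵢ < t′ < tᵢ. So j = i+1, and (R2) and (R3) force t′ = tᵢ₊₁.

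By (F), this parent also has position i+1 in $\ell_{s_{i+1}}$, which is a Push line of width i+1. None of the three rules allows a stay to include a Push line in which the position of the parent equals the width. Hence p′ > sᵢ₊₁, and Aᵢ₊₁ holds. ∎

Lemma 4 breaks the chain of dependencies between successive keys. To follow a Change, a pipeline does not need the result of the previous Change, but only a short list of candidates for it.

**Lemma 5.** *If T does not tile some square, then $S_{T,k}$ is equivalent to a pipeline of length five.*

*Proof.* Let h be the side of that square. Each of the first four stages passes on its input, with annotations. Check events are ignored in the bookkeeping below.

*Stage 1* checks that the input is well formed. It counts the Tile events of each line up to 2h, and instructs stage 2 to store the i-th name in a cell Nᵢ.

*Stage 2* compares the i-th name of each line, for i ≤ 2h, with the old content of Nᵢ. If the preceding line has width at least i, this tells whether the two lines have the same i-th name. The label of an event consists of its primitive and the result of this comparison.

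For 1 ≤ i < 2h, let Lᵢ consist of the label sequences of well-formed inputs in which the header of line sᵢ of the last complete round is marked. Definition 4 is a first-order condition on labels, so Lᵢ is regular, and it allows at most one marking. Let L₀ mark the Init event as long as no round is complete. Stage 2 applies Lemma 1 to each of these languages, and tells stage 3 which cells hold the marked events.

*Stage 3* therefore holds the key of the event marked by Lᵢ, if there is one. We call this key *candidate i*. The candidates change only at Init and at the last event of a round. At these events, stage 3 appends the new candidates and instructs stage 4 to store candidate i in a cell Xᵢ. In the following round, it instructs stage 4 to overwrite Xᵢ with K′ at the first Change(d,K′) for which d is an entry of candidate i.

*Stage 4* keeps in its location an index i such that Xᵢ holds the key of S, as long as S has not stopped. After Init this index is 0. If candidate i is the key at the start of a round, then the instructions of stage 3 keep Xᵢ correct during the round. At the last event of the round, stage 4 compares the old content of Xᵢ with the appended candidates. By Lemma 4, one of them is equal to it unless S has stopped, and this gives the new index.

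Stage 4 annotates every event with the results of all comparisons between its parameters and the key. Whenever a header Push(K,e) addresses S, it instructs stage 5 to store e in a cell Y.

*Stage 5* runs the finite control of S. A header that addresses S either sets the parent or stops S. So Y holds the parent whenever S needs it, and stage 5 can evaluate every guard of S up to the moment at which S stops. From then on it outputs NOK. ∎

## 6 Undecidability

We can now state the main result.

**Theorem 2.** *Fix k ≥ 0. Let 𝒞 be any class of functions that contains those computed by pipelines of length five, and contains only functions computed by k-pipelines. Then it is undecidable whether the function of a given SMM with k+2 variables belongs to 𝒞.*

*Proof.* The machine $S_{T,k}$ can be computed from T. If T does not tile some square, then its function belongs to 𝒞 by Lemma 5. If T tiles all squares, then it is (k,m)-evasive for every m by Lemma 3, and its function lies outside 𝒞 by Lemma 2. Berger's theorem completes the proof. ∎

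In particular, it is undecidable whether an SMM with two variables is equivalent to a pipeline. The theorem also applies to k-pipelines of arbitrary length or of any fixed length n ≥ 5. By Corollary 1, it applies to the class ⟨B⟩ for every finite set B of SMMs, with k depending on B.

Even when a decomposition exists, it may need an enormous amount of memory.

**Corollary 2.** *There is no computable function f such that every SMM S with two variables that is equivalent to a pipeline is equivalent to one of size at most f(S).*

*Proof.* Given such an f and a tile set T, compute $m=f(S_{T,0})$ and test whether T tiles the square of side $2^{m+2}$. If it does, then by Lemmas 2 and 3 there is no pipeline of size at most m for $S_{T,0}$, and hence none at all. By Lemma 5, T then tiles all squares. So the test would decide the tiling problem. ∎

One additional variable saves a stage.

**Theorem 3.** *For every fixed n ≥ 4, it is undecidable whether an SMM with three variables is equivalent to a pipeline of length n.*

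*Proof.* Modify $S_{T,0}$ as follows. A new variable x′ holds the key as it was at the start of the current round. Push headers take the form Push(d,K,e), and address the machine if d = x′. The machine stops if it is addressed by a header in which K differs from its current key.

Lemma 3 remains valid if push(σj) has the header Push(dⱼ,Kⱼ,e), since for k = 0 a key that contains dⱼ consists of dⱼ alone. Lemma 4 remains valid because the header that begins a stay still carries the key.

In the proof of Lemma 5, let stage 3 also instruct stage 4 to store e in a cell Yᵢ whenever a header Push(d,K,e) has d equal to candidate i. For the index i kept by stage 4, candidate i equals x′. Thus stage 4 is told when the machine is addressed, and has the key in Xᵢ and the parent in Yᵢ. It can run the finite control itself, so four stages suffice. Now argue as for Theorem 2. ∎

## 7 Pipelines of Length Two

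In a pipeline of length two, all decisions about storage depend on what the mapper of [2] can observe. This makes the problem decidable.

Fix an SMM S. Following [4], a value d that is not a constant is *memorable* in a state q if exchanging d with a fresh value changes the input/output behavior of q. The following standard facts are consequences of symmetry.

- **(M1)** The memorable values depend only on the behavior of q. Any machine or pipeline in a state with this behavior stores each of them or has it as a constant.
- **(M2)** Renaming values that are neither memorable nor constants to fresh ones preserves the behavior of q. Every value output in a transition from q is a constant, a parameter of the input event, or memorable in q.

Whether a variable holds a memorable value depends only on the location and on the pattern of equalities among the variables and constants. It is decidable, because equivalence of states of deterministic SMMs is decidable.

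Let R consist of a first and a last recorder for every input parameter of S. Label each event with its primitive and with the pattern of equalities among its parameters, the current values of R and the constants of S. The resulting label sequence is the *view* of the input.

**Definition 5 (Cover).** A set Z of event indices *covers* a label sequence v if, for every input w with view v, each value that is memorable after w occurs in an event of w whose index belongs to Z.

**Theorem 4.** *An SMM is equivalent to a pipeline of length two if and only if there is a bound b such that every label sequence has a cover with at most b elements. This condition is decidable.*

*Proof.* We first show that the pairs (v,Z) in which Z covers v form an effectively regular language. Its complement is recognized by guessing a value d and an input with view v, simulating S and R, and checking that d occurs in no event of Z and is memorable at the end. This procedure only needs the location of S and the pattern of equalities among d, the constants and finitely many variables. So a nondeterministic finite automaton can carry it out.

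Now take a finite automaton for the language of covers, let it guess Z, and charge one unit for each element of Z. The set of all indices is a cover, so every v is accepted, and its least cost is the size of its smallest cover. Hashiguchi [9] proved that it is decidable whether the least cost of the words accepted by such a *distance automaton* is bounded. Hence the condition is decidable.

Suppose that S is equivalent to a pipeline P₁,P₂ of size m. A renaming that fixes the constants of S changes neither the view nor the indices at which memorable values occur. So we may restrict attention to inputs that avoid any additional constants of the pipeline.

For such inputs, the view determines the transitions of P₁. It therefore determines the primitives that P₂ receives, and for each variable of either stage, the input event from which its value was taken, if any. By (M1), these at most m events form a cover.

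Conversely, suppose that a bound b exists. For 1 ≤ i ≤ b, let Lᵢ mark the i-th element of the lexicographically first cover of smallest size, if it has one. Since covers form a regular language and b is fixed, Lᵢ is regular. The first stage maintains R, computes the labels, and applies Lemma 1 to each Lᵢ. Then the cells of the second stage always contain all memorable values.

The second stage simulates S. Its location holds the location of S and the equality pattern of the variables and constants of S. For each variable with a memorable value, it also holds a pointer to a cell containing that value. Other stored values that are not constants are treated as fresh, which is sound by (M2).

After each transition, the stage determines which variables hold memorable values, and locates these values in its cells by equality tests. By (M2), each value to be output is a constant, a current parameter, or a value that was memorable before the transition. In the last case its cell survives the transition by Lemma 1. So the stage can produce the output of S. ∎
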